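# Multiplier Thresholds for Submodular Relaxations with Label Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodular relaxation of Osokin and Vetrov uses one Lagrange multiplier per node of an MRF. It attains the standard LP bound when each label of a node occurs in at most one pattern of each potential. We study what additional multipliers can achieve when a label may occur in $t\ge2$ patterns. We allow any submodular function, auxiliary variables and linear constraints, provided that they do not depend on the unary potentials, which enter through the label indicators. For non-negative energies with $K$ labels, nodes $\mathcal V$ and disjoint hyperedges we find two thresholds. With fewer additional multipliers than hyperedges, the worst-case approximation factor is unbounded already for $t=2$. One per hyperedge gives factor $t$. As $K\to\infty$, the worst-case factor remains $t-o(1)$ with $o(K|\mathcal V|)$ multipliers and $\Omega(\delta t)$ with $(1-\delta)K|\mathcal V|$ multipliers, whereas $(K-1)|\mathcal V|+1$ give an exact relaxation. If $t$ is unrestricted, then for all fixed $K\ge2$ and $\delta>0$, relaxations with $(1-\delta)(K-1)|\mathcal V|$ additional multipliers must lose a factor $\Omega(\sqrt{|\mathcal V|})$ on some sparse potentials.

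**Key words:** Markov random fields, MAP-inference, submodular relaxation, high-order potentials, lower bounds

## 1 Introduction

MAP-inference in a Markov random field (MRF) amounts to minimizing an energy over labelings. High-order terms of the energy are often pattern-based: they list a few preferred configurations and charge a common price for all others [4, 5]. Lower bounds on such energies are usually found by maximizing a non-smooth Lagrangian dual, so both the tightness and the dimension of the dual matter.

Clique-wise decomposition (CWD) [4] attains the standard LP bound with $K$ multipliers for each incidence between a node and a hyperedge. Osokin and Vetrov [1], extending [3], proposed the submodular relaxation (SMR). It writes the energy as a submodular function of label indicators and auxiliary variables, and needs only one multiplier per node. They proved that this saving of a factor $K$ or more costs nothing for permuted $\mathcal P^n$ Potts potentials, in which no two patterns agree at any node. For other potentials SMR can be weaker than CWD, and [1] does not bound the loss.

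There are many ways to go between these extremes. The journal version of SMR admits further linear constraints [2]. Pansari et al. [7] add variables and constraints for groups of labels, and obtain extensions of Potts and hierarchical Potts energies that are worst-case optimal under the Unique Games Conjecture. Sontag et al. [6] reduce the number of constraints in cluster relaxations by coarsening the labels. One may therefore hope that a well-chosen fraction of the multipliers of CWD recovers most of its bound.

Lower bounds on extended formulations [8, 9] do not decide this. They count all inequalities, whereas here everything inside the submodular oracle is free. Closer in spirit is the affine TU-dimension [10], which counts the rows needed beyond a totally unimodular system. We know of no published lower bound on the number of multipliers that a submodular relaxation needs for a given approximation factor.

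In this paper we prove such bounds. Let the *multiplicity* $t$ of a potential be the largest number of its patterns that give one node the same label, so that the result of [1] concerns $t=1$. Let $m$ be the number of multipliers beyond those of SMR. For non-negative energies with a set $\mathcal C$ of disjoint hyperedges and fixed $t\ge2$, we obtain the following picture.

| Additional multipliers | Best approximation factor in the worst case |
|---|---|
| $m=0$ | infinite |
| $1\le m<\lvert\mathcal C\rvert$ | at least $K$ for prime $K>t$; $2^{\Theta(\lvert\mathcal C\rvert/m)}$ for order 3 and $K=3$ |
| $\lvert\mathcal C\rvert\le m=o(K\lvert\mathcal V\rvert)$ | between $t-o(1)$ and $t$ |
| $\lvert\mathcal C\rvert\le m\le(1-\delta)K\lvert\mathcal V\rvert$ | between $(\delta-o(1))t/4$ and $t$ |
| $m>(K-1)\lvert\mathcal V\rvert$ | $1$ |

Here $o(\cdot)$ refers to a sequence of instances with $K\to\infty$. Thus one additional multiplier per hyperedge gives, up to a constant, everything that 99% of $K|\mathcal V|$ multipliers can give. The lower bounds are unconditional and hold for relaxations of any size.

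Section 2 defines the relaxations and proves the upper bounds. Section 3 proves the lower bounds, including one for every fixed $K$. Section 4 concludes.

## 2 Submodular relaxations with additional multipliers

Let $(\mathcal V,\mathcal C)$ be a hypergraph whose nodes take $K$ labels. We consider energies

$$E_\theta(X)=\sum_{i\in\mathcal V}\theta_{ix_i}+\Phi(X),\qquad \Phi(X)=\sum_{c\in\mathcal C}\phi_c(\boldsymbol x_c),\qquad\theta\ge0. \tag{1}$$

Each $\phi_c$ equals a constant $\phi_c^{\max}$ outside a set $\mathcal D^c$ of patterns and takes values in $[0,\phi_c^{\max}]$ on $\mathcal D^c$. This is the convention of [1] shifted by a constant. We write $Y(X)$ for the vector of indicators $y_{ik}=[x_i=k]$.

**Definition 1.** *A submodular relaxation of $\Phi$ with $m$ additional multipliers consists of*

- *finitely many binary variables $W=(Y,Z)$, where $Y=(y_{ik})$;*
- *a real-valued submodular function $F(W)$;*
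- *an affine map $G=(G_1,\dots,G_m)$ defining $m$ constraints, each of the form $G_j(W)=0$ or $G_j(W)\le0$.*

*Every labeling $X$ must have a binary lift $W(X)=(Y(X),Z(X))$ that satisfies the constraints and has $F(W(X))\le\Phi(X)$.*

The Lagrangian and the resulting lower bound are

$$\mathcal L_\theta(W,\Lambda,\xi)=F(W)+\langle\theta,Y\rangle+\sum_{i\in\mathcal V}\lambda_i\Big(\sum_k y_{ik}-1\Big)+\langle\xi,G(W)\rangle, \tag{2}$$

$$D(\theta)=\max_{\Lambda,\xi}\ \min_{W\text{ binary}}\mathcal L_\theta(W,\Lambda,\xi)\ \le\ \min_XE_\theta(X). \tag{3}$$

Multipliers of inequalities are always non-negative. The maximum is attained because it is a bounded linear program.

**Definition 2.** *The factor of a relaxation is the least $\alpha\ge1$ such that $\min_XE_\theta(X)\le\alpha D(\theta)$ for all $\theta\ge0$. If there is no such number, $\alpha=\infty$.*

SMR is a relaxation with $m=0$. The LP of CWD is obtained by taking $F$ linear and putting the normalization and marginalization constraints into $G$. CWD is exact on disjoint hyperedges, so for those $\alpha$ also measures the loss against CWD.

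The definition makes two restrictions, and no bound independent of size is possible without them. First, $F$ and $G$ do not depend on $\theta$, as is usual for extended formulations [8, 9]. Otherwise the optimum could be built into $F$. Second, $\theta$ multiplies the indicators. Otherwise one variable per labeling and a single constraint would suffice. In SMR it is these indicators that let Potts terms and other potentials be attached without new multipliers.

**Theorem 1.** *(a) If the hyperedges are disjoint and all multiplicities are at most $t$, there is a relaxation with $m=|\mathcal C|$ and $\alpha\le t$ that uses the min-cut graph of SMR.*

*(b) If the hyperedges are disjoint and have order at most $L$, then for every $m\ge1$ there is a relaxation with $\alpha\le K^{L\lceil|\mathcal C|/m\rceil}$.*

*(c) Every $\Phi$ has a relaxation, possibly of exponential size, with $m=(K-1)|\mathcal V|+1$ and $\alpha=1$.*

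*Proof.* (a) The problem splits over hyperedges, so consider one and drop its index. Put $g_{\boldsymbol d}=\phi^{\max}-\phi(\boldsymbol d)\ge0$. Take the function of [1],

$$F=\phi^{\max}+\sum_{\boldsymbol d\in\mathcal D}g_{\boldsymbol d}\,z_{\boldsymbol d}\Big(\sum_i(1-y_{id_i})-1\Big),$$

and add the constraint $\sum_{\boldsymbol d}z_{\boldsymbol d}\le1$. The lift is $z_{\boldsymbol d}=[\boldsymbol x=\boldsymbol d]$.

Subtracting $\min_k\theta_{ik}$ from the unaries of node $i$ lowers $D$ and the optimum by the same non-negative amount. We may thus assume that these minima are zero. The optimum $e$ is then at most $\phi^{\max}$. Choose $\Lambda=0$ and $\xi=\phi^{\max}-e/t\ge0$. Minimizing (2) over $Z$ gives

$$\frac et+\langle\theta,Y\rangle-\sum_{\boldsymbol d}\Big(\frac et-\phi(\boldsymbol d)\Big)_+\prod_iy_{id_i}.$$

Since $e\le\phi(\boldsymbol d)+\sum_i\theta_{id_i}$, the term of $\boldsymbol d$ is at most $\frac1t\sum_i\theta_{id_i}y_{id_i}$. Each indicator occurs in at most $t$ patterns, so the whole sum is at most $\langle\theta,Y\rangle$. Hence $D(\theta)\ge e/t$.

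(b) Divide the hyperedges into at most $m$ groups of size at most $\lceil|\mathcal C|/m\rceil$. Merge each group into one potential, list all its labelings as patterns, and apply (a).

(c) Use one variable $z_X$ per labeling and let $F=\sum_X\Phi(X)z_X$. Impose $\sum_Xz_X=1$, and impose $y_{ik}=\sum_{X:x_i=k}z_X$ for all labels but one of each node. By LP duality, $D(\theta)$ is the least expected energy of a distribution over labelings. ∎

## 3 Theoretical limits

### 3.1 General case

We first construct fractional solutions of a relaxation without knowing what its auxiliary variables mean. Fix a relaxation with $\alpha<\infty$. Suppose that $\Omega=\{X:\Phi(X)=0\}$ is non-empty, and let $\mu$ be the uniform distribution on $\Omega$. Each binary variable $a$ defines an event

$$A_a=\{X\in\Omega:\ W_a(X)=1\}.$$

A *capacity* [12] is a monotone function $\nu$ on the subsets of $\Omega$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. It defines a fractional vector $W(\nu)=(\nu(A_a))_a$ with indicator part $Y(\nu)$. We call $\nu$ *consistent* if $\sum_k\nu(A_{ik})=1$ for all $i$.

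**Lemma 1.** *There is a vector $\xi^0$ such that for every consistent capacity $\nu$ and all $\theta,\Lambda,\xi$,*

$$\min_W\mathcal L_\theta(W,\Lambda,\xi)\le\langle\theta,Y(\nu)\rangle+\big\langle\xi-\xi^0,\ G(W(\nu))-G(W(\mu))\big\rangle. \tag{4}$$

*Proof.* Since $\alpha<\infty$, we have $D(0)\ge0$. Choose $\Lambda^0,\xi^0$ for which the submodular function $H=\mathcal L_0(\cdot,\Lambda^0,\xi^0)$ is non-negative. For $X\in\Omega$,

$$H(W(X))=F(W(X))+\langle\xi^0,G(W(X))\rangle.$$

Both summands are non-positive, so both vanish. Minimizers of a submodular function are closed under $\wedge$ and $\vee$. Therefore $H$ vanishes on the lattice generated by these lifts.

We round by a threshold, as in the Lovász extension [11]. For $\tau$ uniform in $(0,1]$ let $W^\tau_a=[\nu(A_a)\ge\tau]$. Monotonicity of $\nu$ gives

$$W^\tau=\bigvee_{S:\ \nu(S)\ge\tau}\ \bigwedge_{X\in S}W(X),$$

where no index set is empty. Hence $H(W^\tau)=0$. The mean of $W^\tau$ is $W(\nu)$ and $\mathcal L_\theta-H$ is affine in $W$, so

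$$\mathbb E\,\mathcal L_\theta(W^\tau,\Lambda,\xi)=\langle\theta,Y(\nu)\rangle+\langle\xi-\xi^0,G(W(\nu))\rangle.$$

Finally, $W(\mu)$ is the mean of the lifts of $\Omega$. Thus $\langle\xi,G(W(\mu))\rangle\le0=\langle\xi^0,G(W(\mu))\rangle$, and (4) follows. ∎

Next we show that $m$ constraints can remove only $m$ dimensions from a box of indicator vectors. Put $\operatorname{dist}(S,S')=\mu(S\triangle S')$.

**Definition 3.** *Radii $\rho_a\ge0$, one for each indicator $a$, are admissible if $\rho_a\le\min\{\mu(A_a),1-\mu(A_a)\}$ for all $a$, and $\rho_a+\rho_b\le\operatorname{dist}(A_a,A_b)$ for all $a\ne b$.*

**Lemma 2.** *For admissible radii there is a linear map $B$ into $\mathbb R^m$ with the following property. If $|v_a|\le\rho_a$ for all indicators $a$, $\sum_kv_{ik}=0$ for all $i$, and $Bv=0$, then*

$$D(\theta)\le\langle\theta,Y(\mu)+v\rangle\quad\text{for all }\theta.$$

*Proof.* For $S\subseteq\Omega$ define

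$$h_v(S)=\sum_{a:\ \rho_a>0}\frac{v_a}{\rho_a}\big(\rho_a-\operatorname{dist}(S,A_a)\big)_+ ,\qquad Bv=G(W(\mu+h_v))-G(W(\mu)).$$

The map $B$ is linear. The open balls of radius $\rho_a$ around the events $A_a$ are disjoint, so at most one term of $h_v(S)$ is non-zero. Admissibility also gives $h_v(A_a)=v_a$ and $h_v(\emptyset)=h_v(\Omega)=0$.

We claim that $h_v$ is 1-Lipschitz. If $S$ and $S'$ lie in the balls of different indicators $a$ and $b$, then

$$|h_v(S)-h_v(S')|\le\rho_a+\rho_b-\operatorname{dist}(S,A_a)-\operatorname{dist}(S',A_b)\le\operatorname{dist}(S,S').$$

In every other case only one term is involved, and that term is 1-Lipschitz.

For $S\subseteq S'$ we have $\operatorname{dist}(S,S')=\mu(S')-\mu(S)$. Hence $\mu+h_v$ is monotone, and it is a consistent capacity. The last term of (4) vanishes because $Bv=0$. ∎

### 3.2 Ramp potentials

**Definition 4.** *Let $q>t\ge2$ with $q$ prime. The ramp potential has nodes and labels indexed by $\mathbb F_q$. Its $N=tq$ patterns are indexed by pairs $(s,p)\in\{0,\dots,t-1\}\times\mathbb F_q$, and pattern $(s,p)$ gives node $i$ the label $p+si$. The potential is $0$ on the patterns and $1$ elsewhere.*

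The patterns with $s=0$ are those of the $\mathcal P^n$ Potts potential. The patterns that give node $i$ the label $k$ form the *line*

$$\ell_{ik}=\{(s,k-si):\ 0\le s<t\}.$$

There are $q^2$ lines, each of size $t$, so the multiplicity is $t$. We use three properties.

- **(R1)** Every pattern lies on $q$ lines, and two different lines share at most one pattern.
- **(R2)** The $q$ *diagonal* lines $\ell_{i,-i}$ partition the patterns, because $p=-(s+1)i$ has exactly one solution $i$.
- **(R3)** For uniformly random $(i,k)$, the $t$ values $k-si$ are uniform and pairwise independent.

Let $\Phi$ consist of $n$ ramp potentials on disjoint hyperedges. Under $\mu$ the hyperedges choose their patterns independently, and $\mu(A_a)=1/q$ for every indicator $a$. For $a\ne b$,

$$\tfrac12\operatorname{dist}(A_a,A_b)=\mu(A_a\setminus A_b)\ \ge\ \begin{cases}(1-1/t)/q&\text{within a hyperedge,}\\ (1-1/q)/q&\text{across hyperedges.}\end{cases} \tag{5}$$

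### 3.3 Fewer multipliers than hyperedges

**Theorem 2.** *Let $\Phi$ consist of $n$ disjoint ramp potentials, so that $K=q$. Every submodular relaxation with $m<n$ has*

$$\alpha\ge\max\Big\{K,\ (3/2)^{\lfloor(n-1)/(m+1)\rfloor}\Big\}.$$

*If $m=0$, then $\alpha=\infty$.*

*Proof.* Assume $\alpha<\infty$. Let $\theta^c$ equal $1$ on the diagonal indicators of hyperedge $c$ and $0$ elsewhere. By (R2), $\min E_{\theta^c}=1$, so $D(\theta^c)\ge1/\alpha$.

*First bound.* Give radius $(q-1)/q^2$ to the diagonal indicators and $1/q^2$ to the others. Two diagonal events of one hyperedge are disjoint and thus at distance $2/q$. For all other pairs, admissibility follows from (5).

Let $v^c$ equal $-(q-1)/q^2$ on the diagonal indicators of $c$, $1/q^2$ on its other indicators, and $0$ elsewhere. It sums to zero at every node. Since $m<n$, there is $u\ne0$ with $B\sum_cu_cv^c=0$. Scale $u$ so that $u_{c}=\|u\|_\infty=1$ for some $c$. Lemma 2 gives

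$$D(\theta^{c})\le q\Big(\frac1q-\frac{q-1}{q^2}\Big)=\frac1q .$$

*Second bound.* Let $r=1+\lfloor(n-1)/(m+1)\rfloor$, and let $(\Lambda^c,\xi^c)$ attain $D(\theta^c)$. Tverberg's theorem [13] states that any family of at least $(r-1)(m+1)+1$ points in $\mathbb R^m$ can be partitioned into $r$ parts whose convex hulls have a common point. Applying it to the points $\xi^c$ gives groups $\mathcal C_1,\dots,\mathcal C_r$ and a common point $\bar\xi$.

For each $j$, write $\bar\xi$ as a convex combination over $\mathcal C_j$, and take the same combination $(\bar\theta^j,\bar\Lambda^j)$ of the pairs $(\theta^c,\Lambda^c)$. Since (2) is affine in $(\theta,\Lambda,\xi)$,

$$\min_W\mathcal L_{\bar\theta^j}(W,\bar\Lambda^j,\bar\xi)\ge1/\alpha,\qquad j=1,\dots,r. \tag{6}$$

Write $(\Omega,\mu)$ as the product of spaces $(\Omega_j,\mu_j)$, one per group. For $S\subseteq\Omega_j$ define

$$\sigma_j(S)=\max\Big\{0,\ \ 1-3\mu_j(\Omega_j\setminus S),\ \ \max_a\Big(\frac1{q-1}-3\mu_j(A_a\setminus S)\Big)\Big\},$$

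where $a$ ranges over the non-diagonal indicators of group $j$. This is a capacity. By (5) and $q\ge3$, we have $3\mu_j(A_a\setminus A_b)\ge\frac3{2q}\ge\frac1{q-1}$ for $a\ne b$. So $\sigma_j$ equals $0$ on diagonal indicator events and $1/(q-1)$ on the others. In particular it is consistent.

The increments of $\sigma_j$ are at most those of $3\mu_j$. Hence $\sigma_j'=(3\mu_j-\sigma_j)/2$ is also a consistent capacity, and it equals $\frac3{2q}$ on diagonal events.

Independently for each $j$, let $\nu_j=\sigma_j$ with probability $1/3$ and $\nu_j=\sigma'_j$ otherwise. Then $\mathbb E\nu_j=\mu_j$. Using the Choquet integral $\int f\,d\nu_j=\int_0^1\nu_j(\{f\ge\tau\})\,d\tau$, put

$$\nu(S)=\int\!\cdots\!\int\mathbf 1_S\ d\nu_1\cdots d\nu_r,\qquad S\subseteq\Omega.$$

The integral is monotone and preserves constants. Therefore $\nu$ is a capacity that agrees with $\nu_j$ on events of group $j$, and it is consistent.

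Moreover $\mathbb E\nu=\mu$. Indeed, the Choquet integral is linear in the capacity, so averaging over $\nu_r$ turns the outer integral into an ordinary integral against $\mu_r$. That integral commutes with averaging over $\nu_{r-1}$, and we continue inwards.

If $\nu_j=\sigma_j$ for some $j$, choose such a $j$, for which $\langle\bar\theta^j,Y(\nu)\rangle=0$. Otherwise, which happens with probability $(2/3)^r$, choose $j=1$, for which this value is $3/2$. Apply (4) to (6) with the chosen $j$ and take expectations. The last term of (4) has mean zero, because $\bar\xi$ does not depend on $j$ and $\mathbb E\nu=\mu$. Thus $1/\alpha\le(2/3)^{r-1}$.

*The case $m=0$.* Put all hyperedges in one group and apply (4) to its capacity $\sigma_1$. This gives $D(\theta^c)\le0$, a contradiction. ∎

For $K=3$ and $t=2$ these potentials have order three and six patterns. Theorems 1(b) and 2 show that their best factor is $2^{\Theta(n/m)}$ for $1\le m<n$. For large prime $K$, removing a single multiplier from the relaxation of Theorem 1(a) raises the best factor from at most $t$ to at least $K$.

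### 3.4 Fewer multipliers than indicators

We now modify the ramp potential so that every pattern has an indicator of its own. At node $i$, replace the label $-i$ by $t$ labels, one for each pattern on $\ell_{i,-i}$. We call the result the *marked* ramp potential. It has $K=q+t-1$ labels and multiplicity $t$. By (R2), its indicators correspond to the $q(q-1)$ non-diagonal lines and the $N$ single patterns.

The next lemma turns small values on many lines into hard unary potentials. Its variance argument is that of two-point sampling [15].

**Lemma 3.** *Suppose a potential of $\Phi$ is $0$ on $N=tq$ patterns, indexed as in Definition 4, and $1$ elsewhere. Let $y\ge0$ be a vector indexed by the indicators, and let $\beta>0$. Suppose every single pattern corresponds to an indicator with $y_a=1/N$, and at least $\beta q^2$ lines correspond to indicators with $y_a\le h/N$. Then there is $\theta\ge0$ with*

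$$\min E_\theta\ge1\qquad\text{and}\qquad\langle\theta,y\rangle\le(2h+1/\beta)/t.$$

*Proof.* Minimize $\langle\theta,y\rangle$ over $\theta\ge0$ supported on these indicators, subject to every pattern having unary cost at least $1$. All other labelings pay $1$ through the potential, so $\min E_\theta\ge1$.

By LP duality the minimum equals $\sum_{s,p}\pi_{sp}$ for some weights $0\le\pi_{sp}\le1/N$ whose sum on each of the given lines is at most $h/N$. For a uniformly random line $\ell$ put $T=N\sum_{(s,p)\in\ell}\pi_{sp}$. Its mean is $M=t\sum_{s,p}\pi_{sp}$. By (R3), $T$ is a sum of pairwise independent variables with values in $[0,1]$, so its variance is at most $M$.

Also $\Pr(T\le h)\ge\beta$. If $M>h$, Chebyshev's inequality gives $(M-h)^2\le M/\beta$. In either case $M\le2h+1/\beta$. ∎

**Theorem 3.** *Let $\Phi$ consist of $n\ge1$ disjoint marked ramp potentials, so that $|\mathcal V|=nq$ and $K=q+t-1$. If*

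$$\gamma=\frac m{q|\mathcal V|}+\frac{t+2}q<1,$$

*then every submodular relaxation with $m$ additional multipliers has*

$$\alpha\ge\max\Big\{\frac t{1+\gamma(t-1)},\ \frac{(1-\gamma)\,t}4\Big\}.$$

*Proof.* Assume $\alpha<\infty$. Give radius $\rho=(t-1)/N$ to the line indicators and radius $0$ to the single patterns. For two lines admissibility follows from (5). For a line and a single pattern it holds because their measures differ by $\rho$.

Take one variable $u_\ell\in[-1,1]$ for each non-diagonal line of each hyperedge. Put $v_\ell=\rho u_\ell$, and $v=0$ on single patterns. Impose the following equations:

- the $m$ equations $Bv=0$;
- the $nq$ equations $\sum_kv_{ik}=0$;
- the $ntq$ equations $\sum_{\ell\ni(s,p)}u_\ell=0$, one for each pattern of each hyperedge.

They define a non-empty polytope that is symmetric about the origin. As in the argument of Beck and Fiala [14], a vertex $u$ has at most $m+(t+1)nq$ coordinates strictly between $-1$ and $1$. Extend $u$ by zero to the $nq$ diagonal lines. In some hyperedge, at most a fraction $\gamma$ of the $q^2$ lines then have $|u_\ell|<1$. We fix this hyperedge and put unaries only on it.

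By Lemma 2, $D(\theta)\le\langle\theta,y\rangle$, where $y$ equals $1/N$ on single patterns and

$$y_\ell=\frac{t+(t-1)u_\ell}{N}\quad\text{on non-diagonal lines.}$$

For the first bound, let $\theta$ equal $(1-u_\ell)/q$ on non-diagonal lines and $1/q$ on single patterns. By (R1), (R2) and the third group of equations, every pattern has unary cost exactly $1$. Hence $\min E_\theta=1$. The single patterns contribute to $\langle\theta,y\rangle$ exactly what the diagonal lines would with $u_\ell=0$. Summing over all $q^2$ lines and using $\sum_\ell u_\ell=0$, we get

$$\langle\theta,y\rangle=\frac1{tq^2}\sum_\ell\big(t-u_\ell-(t-1)u_\ell^2\big)\le\frac{t-(t-1)(1-\gamma)}t=\frac{1+\gamma(t-1)}t .$$

For the second bound, replace $u$ by $-u$ if necessary, so that $u_\ell=-1$ on at least $(1-\gamma)q^2/2$ lines. These lines have $y_\ell=1/N$. Lemma 3 with $h=1$ and $\beta=(1-\gamma)/2$ gives

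$$\alpha\ge\frac t{2+2/(1-\gamma)}\ge\frac{(1-\gamma)t}4 .\qquad∎$$

For fixed $t$ and $q\to\infty$ we have $K/q\to1$. Together with Theorem 1(a), this proves the third and fourth rows of the table in Section 1.

### 3.5 A fixed number of labels

Theorem 3 needs many labels. If the multiplicity may grow, the same threshold appears for every $K$, including binary problems.

**Theorem 4.** *For every $K\ge2$ and $\delta\in(0,1)$ there are $c_0>0$ and arbitrarily large sets $\mathcal V$ with the following property. Some $\{0,1\}$-valued potential on $\mathcal V$ with at most $(K-1)|\mathcal V|$ patterns forces*

$$\alpha\ge c_0\sqrt{|\mathcal V|}$$

*for every submodular relaxation with $m\le(1-\delta)(K-1)|\mathcal V|$.*

*Proof.* Put $\kappa=K-1$. For a prime $q$, let $t$ be the largest multiple of $\kappa$ not exceeding $\delta q/2$. Take $q$ so large that $t>\kappa$ and $q\ge2K$. We keep the $N=tq$ pairs $(s,p)$ as names of patterns, but use different nodes.

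For each $i\in\mathbb F_q$, form $\lfloor q/\kappa\rfloor$ disjoint groups of $\kappa$ lines $\ell_{ik}$, and create a *line node* for each group. Also partition the patterns into groups of $\kappa$ singletons, and create a node for each group. Every node thus carries $\kappa$ disjoint sets of patterns. A pattern gives the node label $j\le\kappa$ if it belongs to the $j$-th set, and the *background* label $K$ otherwise. The potential is $0$ on the patterns and $1$ elsewhere.

The number of line indicators is $\kappa q\lfloor q/\kappa\rfloor=\kappa|\mathcal V|-N$. In particular $N\le\kappa|\mathcal V|$ and $q^2\le\kappa|\mathcal V|\le2q^2$.

Assume $\alpha<\infty$. Give radius $\rho=(t-\kappa)/N$ to the line indicators, $\kappa\rho$ to the background indicators of line nodes, and $0$ to all others. The first condition of Definition 3 is immediate. The second follows from these lower bounds on symmetric differences, in which the first and third rows use (R1).

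| Pair of indicators | $N\cdot\operatorname{dist}$ is at least |
|---|---|
| two lines | $2(t-1)$ |
| a line and a singleton | $t-1$ |
| backgrounds of two line nodes | $2(\kappa t-\kappa^2)$ |
| backgrounds of a line node and a singleton node | $\kappa t-\kappa$ |
| a background and a non-background indicator | $N-Kt\ge Kt$ |

For $u_\ell\in[-1,1]$ put $v_\ell=\rho u_\ell$. On the background of a line node, let $v$ be minus the sum of its other $\kappa$ values, and let $v=0$ elsewhere. This vector respects the radii and sums to zero at each node. Only the $m$ equations $Bv=0$ remain. At a vertex of the resulting polytope, the number of coordinates equal to $\pm1$ is therefore at least

$$\kappa|\mathcal V|-N-m\ \ge\ \delta q^2-tq\ \ge\ \delta q^2/2 .$$

After a possible change of sign, at least $\delta q^2/4$ of them equal $-1$. On these lines $Y(\mu)+v$ equals $\kappa/N$. Lemmas 2 and 3 give $\alpha\ge t/(2\kappa+4/\delta)$. For fixed $K$ and $\delta$ this is $\Omega(q)=\Omega(\sqrt{|\mathcal V|})$. ∎

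## 4 Conclusion

We have shown how far SMR can be improved by auxiliary variables and additional multipliers, as long as the unary potentials enter only through the label indicators. Its lossless saving of a factor $K$ ends at multiplicity one. On disjoint hyperedges of multiplicity $t\ge2$, one additional multiplier per hyperedge is necessary for a factor independent of $K$, and it gives factor $t$. To reach $o(t)$ in the worst case requires almost $K|\mathcal V|$ multipliers, at which point an exact relaxation exists.

Two questions remain open. The first is whether the optimal factor for disjoint hyperedges is $t-o(1)$ throughout the range $|\mathcal C|\le m\le(1-\delta)K|\mathcal V|$. The second concerns overlapping hyperedges. Our worst-case lower bounds apply to this larger class, but Theorem 1(a) does not, and polynomial-size relaxations may need more than $K|\mathcal V|$ multipliers to approximate CWD.
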